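# Rotundity, smoothness and linearity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penot proved that a conjugacy between two metric spaces exchanges rotundity and smoothness estimates when its coupling is metric. This condition is shown to be necessary as well. The main result determines the real-valued couplings for which the exchange holds at every pair of points, with either space as the primal one, and for which the closed balls of both spaces are weakly compact. Up to isometries and additive terms in one variable, they are exactly the pairings of reflexive Banach spaces with their duals. The compactness assumption is automatic when both spaces are complete and one is locally compact. It cannot be omitted in general.

**Keywords:** conjugacy, coupling, generalized convexity, reflexivity, rigidity, rotundity, smoothness.

## 1. Introduction

A convex function which grows quickly away from a supporting affine function has a smooth Fenchel conjugate, and conversely. This principle goes back to Šmulian (1940) for norms, and to Brøndsted (1964), Asplund (1968) and Asplund and Rockafellar (1969) for convex functions. Quantitative forms can be found in Azé and Penot (1995) and Zălinescu (2002). Rolewicz (1993) carried it over to metric spaces, with Lipschitz functions in place of linear forms. Penot (2003, Theorem 5.1) removed the linear structure on both sides. Given a coupling $c$ of two metric spaces, he showed that a lower estimate of $f$ by a convex gage $\gamma$ is equivalent to an upper estimate of $f^c$ by $\gamma^*$, provided $c$ is a *metric coupling* at the points considered. One attraction of this setting is that the two spaces can be interchanged.

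Our aim is to turn this sufficient condition into a characterization, and then to identify the couplings which satisfy it. The first step is elementary. The equivalence forces the coupling to be metric, even if it is only required for quadratic gages, and it can be sharpened to an identity between moduli. The second step is the main result. Suppose the equivalence holds everywhere for $c$ and for its transpose, and the closed balls of both spaces are compact for the weak topologies defined by $c$. Then one space is a reflexive Banach space, the other is its dual, and $c$ is the Fenchel coupling up to terms depending on one variable. No linear structure, geodesics or even connectedness are assumed. Without compactness the picture is quite different: every complete separable metric space is a factor of a space carrying such a two-sided duality.

The correspondence between well-posedness and differentiability has also been obtained for Banach spaces of functions on a metric space (Bachir, 2001) and for asymmetric norms (Fischer, Ziebell, 2025). Nonlinear conjugacies have been developed on Hadamard manifolds and spaces (Bento, Cruz Neto, Melo, 2023; Hirai, 2024) and on general metric spaces (Gutiérrez, Nevanlinna, 2026). These works start from a chosen coupling. The characterization of the Legendre transform by Artstein-Avidan and Milman (2009) starts from a linear space and its convex functions. On the geometric side, the closest result known to us is that of Hitzelberger and Lytchak (2007): a geodesic space whose affine functions separate points is isometric to a convex subset of a normed space. Here both the geodesics and the affine functions have to be produced. We know of no earlier classification of metric couplings.

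Section 2 contains the definitions and the examples which delimit the main theorem. Section 3 gives the converse of Penot's theorem. Translations are constructed in Section 4 and the classification is completed in Section 5. There we also show that the version of the equivalence for sets of minimizers (Penot, 2003, Theorem 5.2) is valid under our assumptions, although it fails for general metric couplings.

## 2. Preliminaries and metric pairings

Throughout, $X$ and $Y$ are nonempty metric spaces, both metrics are written $d$, and $B(x,r)$ is a closed ball. Vector spaces are real. A *coupling* is a function $c:X\times Y\to\mathbb R$, and its transpose is $c^T(y,x):=c(x,y)$. The conjugate of $f:X\to\mathbb R\cup\{+\infty\}$ is
$$f^c(y):=\sup_{x\in X}\,(c(x,y)-f(x)).$$
We write $y_0\in\partial^cf(x_0)$ when $f(x_0)$ is finite and $x_0$ minimizes $f-c(\cdot,y_0)$. All computations will use the cross difference
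$$[x,x';y,y']:=c(x',y')-c(x,y')-c(x',y)+c(x,y).$$
It changes sign when either pair is reversed. It is additive in each pair, in the sense that $[x,x'';y,y']=[x,x';y,y']+[x',x'';y,y']$, and likewise in $Y$.

**DEFINITION 2.1.** Following Penot (2003), $c$ is called a *metric coupling at* $(x_0,y_0)$ if
$$\sup_{y\in B(y_0,r)}[x_0,x;y_0,y]=r\,d(x_0,x)\qquad\forall x\in X,\ r\ge0.\tag{1}$$
We call $c$ a *metric pairing* if $c$ and $c^T$ are metric couplings at every pair.

The inequalities $\le$ and $\ge$ in (1) are Penot's submetric and super-metric conditions. Thus a metric pairing is defined by the identities
$$\sup_{y'\in B(y,r)}[x,x';y,y']=r\,d(x,x'),\tag{2}$$
$$\sup_{x'\in B(x,r)}[x,x';y,y']=r\,d(y,y').\tag{3}$$
Either of them implies
$$|[x,x';y,y']|\le d(x,x')\,d(y,y').\tag{4}$$
For a metric pairing, either both spaces are singletons or neither has an isolated point.

**DEFINITION 2.2.** The *weak topology* of $X$ is the coarsest one making all the functions $c(\cdot,y')-c(\cdot,y)$ continuous. That of $Y$ is defined symmetrically. A metric pairing is *weakly compact* if all closed balls of $X$ and $Y$ are weakly compact.

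For a metric pairing, (2)–(4) show that the weak topologies are Hausdorff and coarser than the metric ones, and that balls are weakly closed. If the pairing is weakly compact, the suprema in (2) and (3) are attained. Both spaces are then complete, since a weak cluster point of a Cauchy sequence lies in every ball containing a tail of the sequence.

We shall use four classical results.

- (Mazur, 1933) A continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set.
- (Mazur, Ulam, 1932) A surjective isometry between normed spaces which maps $0$ to $0$ is linear.
- (Grothendieck, 1952) If $K$ is a compact Hausdorff space, a bounded subset of $C(K)$ which is compact for pointwise convergence is weakly compact. The two topologies therefore agree on it.
- (Ekeland, 1974) Let $k$ be continuous and bounded above on a complete metric space, let $y_0$ be a point and let $\theta>0$. Then some $y$ satisfies $k(y)\ge k(y_0)+\theta d(y_0,y)$ and $k\le k(y)+\theta d(y,\cdot)$.

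**EXAMPLE 1** (reflexive duality)

Let $X$ be a reflexive Banach space, $Y=X^*$ and $c(x,y)=\langle x,y\rangle+\varphi(x)+\psi(y)$, with $\varphi,\psi$ arbitrary real functions. Then $[x,x';y,y']=\langle x'-x,y'-y\rangle$, so $c$ is a weakly compact metric pairing.

**EXAMPLE 2** (a one-sided coupling)

Let $X$ be any nonempty closed subset of the Euclidean space $Y=\mathbb R^n$, and let $c$ be the scalar product. All balls are compact and (2) holds. So (2) alone imposes no linear structure on $X$.

**EXAMPLE 3** (compactness on one side)

Let $X=\{x\in L_1[0,1]:\|x\|_1\ge1\}$, $Y=L_\infty[0,1]$ and $c(x,y)=\int xy$. Identity (2) is clear. To check (3), let $x\in X$, $g:=y'-y\ne0$, $r>0$ and $0<\varepsilon<\|g\|_\infty$. Choose a set $A$ of measure $|A|>0$ such that $|g|\ge\|g\|_\infty-\varepsilon$ on $A$ and $\int_A|x|\le r/2$. Put $x':=x+r|A|^{-1}\operatorname{sign}(g)1_A$. Then
$$\|x'\|_1\ge\|x\|_1+r-2\int_A|x|\ge1,\qquad d(x,x')=r,\qquad [x,x';y,y']\ge r(\|g\|_\infty-\varepsilon).$$
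So $c$ is a metric pairing of complete spaces, and the balls of $Y$ are weakly compact. Since $X$ is not convex, the functions $[x_0,x;y_0,\cdot]$, $x\in X$, do not form a vector space, as they do in Example 1.

**EXAMPLE 4** (extension of submetric couplings)

Let $X_1,Y_1$ be complete separable metric spaces and let $c_1$ be any coupling of them satisfying (4), for instance $c_1=0$. We extend $c_1$ to a metric pairing of $X:=X_1\times\ell_1$ with $Y:=Y_1\times\ell_1$, both endowed with the sum metric.

Write $\xi=(x,u)\in X$ and $\eta=(y,w)\in Y$. Let $P_n$ replace the $\ell_1$-coordinates of index at least $n$ by $0$. Fix $\xi_0\in X_1\times\{0\}$ and a sequence $(\xi_n)_{n\ge1}$ having every point of $X$ as a cluster point. Set $\varphi_n(\xi):=d(P_n\xi,\xi_n)-d(\xi_0,\xi_n)$, so that $|\varphi_n(\xi)|\le d(\xi_0,\xi)$. Define $\psi_n$ on $Y$ in the same way, and put
$$c(\xi,\eta):=c_1(x,y)+\sum_{n\ge1}w_n\varphi_n(\xi)+\sum_{n\ge1}u_n\psi_n(\eta).$$
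Given $\xi,\xi',\eta,\eta'$, let $\alpha_0:=d(x,x')$, $\alpha_n:=|u_n'-u_n|$, $\beta_0:=d(y,y')$ and $\beta_n:=|w_n'-w_n|$. Then
$$|[\xi,\xi';\eta,\eta']|\le\alpha_0\beta_0+\sum_{0\le i<n}(\alpha_i\beta_n+\alpha_n\beta_i)\le d(\xi,\xi')\,d(\eta,\eta').$$
If $\eta'$ is obtained from $\eta$ by adding $r$ to $w_n$, then
$$[\xi,\xi';\eta,\eta']\ge r\Big(d(P_n\xi',\xi_n)-d(P_n\xi,\xi_n)-\sum_{m>n}\alpha_m\Big).$$
The right side tends to $r\,d(\xi,\xi')$ along a subsequence for which $\xi_n\to\xi$. This proves (2), and (3) is symmetric. In particular, complete separable spaces in metric pairing may both be disconnected.

## 3. From the exchange of estimates to metric couplings

Fix $(x_0,y_0)$. Call $f:X\to\mathbb R\cup\{+\infty\}$ *admissible* if $y_0\in\partial^cf(x_0)$. As in Penot's theorem, $f$ need not equal its biconjugate. For such an $f$ put
$$F(x):=f(x)-f(x_0)-c(x,y_0)+c(x_0,y_0),$$
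$$G(y):=f^c(y)-f^c(y_0)-c(x_0,y)+c(x_0,y_0).$$
Every $F:X\to[0,+\infty]$ with $F(x_0)=0$ arises in this way, from $f=F+c(\cdot,y_0)$. Since $f^c(y_0)=c(x_0,y_0)-f(x_0)$, we have
$$G(y)=\sup_{x\in X}\big([x_0,x;y_0,y]-F(x)\big).\tag{5}$$

For a function $\gamma$ on $\mathbb R_+$, let $\gamma^*(t):=\sup_{s\ge0}(st-\gamma(s))$. Let $\Gamma$ be the set of lower semicontinuous convex functions $\gamma:\mathbb R_+\to[0,+\infty]$ with $\gamma(0)=0$. The rotundity and smoothness estimates are
$$F(x)\ge\gamma(d(x_0,x))\qquad\forall x\in X,\tag{$R_\gamma$}$$
$$G(y)\le\gamma^*(d(y_0,y))\qquad\forall y\in Y.\tag{$S_\gamma$}$$
We say that $c$ has the *exchange property for $\gamma$ at $(x_0,y_0)$* if they are equivalent for every admissible $f$. The associated moduli are
$$\rho_f(s):=\inf\{F(x):d(x_0,x)=s\},\qquad \omega_f(r):=\sup\{G(y):y\in B(y_0,r)\},$$
with $\inf\emptyset=+\infty$. The implication (a)$\Rightarrow$(c) below is Theorem 5.1 of Penot (2003).

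**PROPOSITION 3.1.** *At a given pair $(x_0,y_0)$, the following assertions are equivalent:*

*(a) $c$ is a metric coupling;*

*(b) $\omega_f=\rho_f^*$ for every admissible $f$;*

*(c) $c$ has the exchange property for every $\gamma\in\Gamma$;*

*(d) $c$ has the exchange property for $\gamma(s)=as^2/2$, for every $a>0$.*

*Proof.* Under (a), relation (5) gives $\omega_f(r)=\sup_x(r\,d(x_0,x)-F(x))=\rho_f^*(r)$, which is (b).

Estimate $(R_\gamma)$ means $\rho_f\ge\gamma$. This is equivalent to $\rho_f^*\le\gamma^*$, because $\gamma^{**}=\gamma$. Estimate $(S_\gamma)$ means $\omega_f\le\gamma^*$, because $\gamma^*$ is nondecreasing. So (b) implies (c), which contains (d).

Assume (d). Let $x\ne x_0$ and $s:=d(x_0,x)$. Taking $F=a\,d(x_0,\cdot)^2/2$ and using $(S_\gamma)$, we get
$$[x_0,x;y_0,y]\le \frac{as^2}{2}+\frac{d(y_0,y)^2}{2a}\qquad\forall y\in Y.\tag{6}$$
The infimum over $a$ yields $[x_0,x;y_0,y]\le s\,d(y_0,y)$.

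Next take $F:=\sup_y\big([x_0,\cdot\,;y_0,y]-d(y_0,y)^2/(2a)\big)$. This function is nonnegative and vanishes at $x_0$, and $(S_\gamma)$ holds by (5). Hence $F(x)\ge as^2/2$. So there are points $y_n$, at distances $t_n$ from $y_0$, with
$$st_n\ge[x_0,x;y_0,y_n]\ge\frac{as^2}{2}+\frac{t_n^2}{2a}-\frac1n .$$
It follows that $(t_n-as)^2\le2a/n$, whence
$$d(y_0,y_n)\to as,\qquad[x_0,x;y_0,y_n]\to as^2.\tag{7}$$
If $as<r$, the supremum in (1) is therefore at least $as^2$. Letting $a$ increase to $r/s$ gives (a). ∎

When all base points are allowed, less has to be checked.

**PROPOSITION 3.2.** *Let $X$ and $Y$ be length spaces. If $c$ has the exchange property for the single gage $\gamma(s)=s^2/2$ at every pair, then it is a metric coupling at every pair.*

*Proof.* Inequality (6) holds with $a=1$ for all quadruples of points. Join $x$ to $x'$ and $y$ to $y'$ by paths of lengths $\sigma$ and $\tau$. Cut these into $m$ and $n$ arcs of equal length and add the $mn$ inequalities. The result is $[x,x';y,y']\le n\sigma^2/(2m)+m\tau^2/(2n)$, and (4) follows by taking infima. Consequently (7) holds with $a=1$, at all base points.

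Let $s:=d(x,x')>0$, $r>0$ and $y_0\in Y$, and take an integer $k>r/s$. Given $\varepsilon>0$, $k$ applications of (7) produce a path of length at most $ks+\varepsilon$ from $y_0$ to a point $y_k$ with $[x,x';y_0,y_k]\ge ks^2-\varepsilon$. For small $\varepsilon$ its length exceeds $r$, by (4). Its point $y$ at arc length $r$ satisfies
$$[x,x';y_0,y]\ge ks^2-\varepsilon-s(ks+\varepsilon-r)=rs-(1+s)\varepsilon.$$
This proves (2). ∎

The coupling $c(x,y)=xy$ on $\mathbb Z\times\mathbb Z$ shows that the length assumption cannot be dropped.

Penot observed that, at a single pair, his super-metric condition is stronger than Rolewicz's monotonicity property, which involves only small radii. When $Y$ is complete and all pairs are considered, the difference disappears. The proof is the usual decrease argument of metric regularity theory (see Ioffe, 2000).

**PROPOSITION 3.3.** *Let $Y$ be complete, let (4) hold and let $0<\kappa\le1$. Suppose that for all $x,x',y$ the inequality*
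$$\sup_{y'\in B(y,r)}[x,x';y,y']\ge\kappa r\,d(x,x')$$
*holds for some arbitrarily small $r>0$. Then it holds for all $r>0$. In particular, if the assumption is satisfied for every $\kappa<1$, the assertions of Proposition 3.1 hold at every pair.*

*Proof.* Otherwise some function $k:=[x,x';y_0,\cdot]$ satisfies $\sup_{B(y_0,r)}k<\theta r$ with $0<\theta<\kappa d(x,x')$. Ekeland's principle on this ball gives a point $y$ with $k(y)\ge\theta d(y_0,y)$ and $k\le k(y)+\theta d(y,\cdot)$ on the ball. The first inequality forces $d(y_0,y)<r$. The second then contradicts the assumption at $y$. ∎

## 4. From metric pairings to translations

In this section $c$ is a weakly compact metric pairing, and $X,Y$ are separable and not singletons. Fix $x_0\in X$ and $y_0\in Y$. On the vector space of Lipschitz functions on $Y$, consider the seminorm
$$N_{y_0}(k):=\limsup_{\eta\to y_0}\frac{|k(\eta)-k(y_0)|}{d(y_0,\eta)}.$$
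Let $E$ be the normed quotient by its kernel, and let $j_{y_0}(x)\in E$ be the class of $[x_0,x;y_0,\cdot]$. By (2) and (4), $j_{y_0}$ is an isometric embedding.

**PROPOSITION 4.1.** *The image of $j_{y_0}$ is a linear subspace of $E$.*

The proof rests on three lemmas. We identify $X$ with its image, so that $x_0=0$. Being complete, $X$ is closed in $E$. Put
$$V:=\{v\in E:\ x+tv\in X\ \text{ for all }x\in X,\ t\in\mathbb R\}.$$
This is a closed linear subspace of $E$ contained in $X$, hence a separable Banach space. Its closed unit ball is denoted by $B_V$. We shall prove that $X=V$.

For $x\in X$, $t\ne0$, $y\in Y$ and $\delta\ge0$, let
$$M_{x,t}(y,\delta):=\{z\in B(x,|t|):\ t^{-1}[x,z;y_0,y]\ge d(y_0,y)-\delta\}.$$
By (3), these are the $\delta$-solutions of a maximization problem with value $d(y_0,y)$. By weak compactness, $M_{x,t}(y,0)\neq\emptyset$. Fix a countable dense subset $D$ of $X$. The first lemma adapts a category argument of Bourgain and Stegall on support functionals (see Bourgin, 1983).

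**LEMMA 4.1.** *There is a dense set $\Omega\subset Y$ such that $\operatorname{diam}M_{x,t}(y,\delta)\to0$ as $\delta\to0$, for all $y\in\Omega$, $x\in D$ and rational $t\ne0$.*

*Proof.* Fix $x$, $t$ and $\varepsilon>0$. Write $B:=B(x,|t|)$, $M:=M_{x,t}$ and $\ell(z,y):=t^{-1}[x,z;y_0,y]$. For $z\in B$ the function $\ell(z,\cdot)$ is 1-Lipschitz. Let $U$ be the set of those $y$ for which $\operatorname{diam}M(y,\delta)\le4\varepsilon$ for some $\delta>0$. By Baire's theorem, it suffices to show that $U$ is open and dense. It is open because $M(y',\delta/2)\subset M(y,\delta)$ when $d(y,y')\le\delta/4$.

Let $(a_i)$ be dense in $B$. The sets
$$C_i:=\Big\{y\in Y:\ \sup_{z\in B\cap B(a_i,\varepsilon)}\ell(z,y)=d(y_0,y)\Big\}$$
are closed, and they cover $Y$ since $M(y,0)\ne\emptyset$. The union of their interiors is thus dense. We show that it is contained in $U$.

Suppose $B(y,s)\subset C_i$ with $s>0$, and let $y'\in B(y,s)$. Taking the supremum of $\ell(z,y')=\ell(z,y)+t^{-1}[x,z;y,y']$ over $z\in B\cap B(a_i,\varepsilon)$, we get
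$$d(y_0,y')\le d(y_0,y)+t^{-1}[x,a_i;y,y']+\varepsilon s/|t|.$$
On the other hand, for $\delta:=\varepsilon s/|t|$ and $z\in M(y,\delta)$,
$$d(y_0,y')\ge\ell(z,y')\ge d(y_0,y)-\delta+t^{-1}[x,z;y,y'].$$
Hence $t^{-1}[a_i,z;y,y']\le2\varepsilon s/|t|$. By (2), the supremum of the left side over $y'\in B(y,s)$ is $s\,d(a_i,z)/|t|$, whatever the sign of $t$. So $M(y,\delta)\subset B(a_i,2\varepsilon)$ and $y\in U$. ∎

As in Šmulian's lemma, well-posedness makes a distance function differentiable. The decisive point is that the derivative depends on neither $x$ nor $t$, so that it acts on all of $X$ as a translation.

**LEMMA 4.2.** *For every $y\in Y$ and $\varepsilon>0$ there is $v\in B_V$ such that*
$$[x,x+tv;y_0,y]\ge t\,(d(y_0,y)-\varepsilon)\qquad\forall x\in X,\ t>0.$$

*Proof.* First let $y\in\Omega$, and let $v\in E$ be the class of $-d(\cdot,y)$. Then $\|v\|\le1$. Take $x\in D$ and a rational $t\ne0$, and let $z$ be the point of $M_{x,t}(y,0)$.

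For $\eta\in Y$, choose $z_\eta\in B(x,|t|)$ with $t^{-1}[x,z_\eta;\eta,y]=d(\eta,y)$. By (4), $z_\eta\in M_{x,t}(y,2d(y_0,\eta))$. So $z_\eta\to z$ as $\eta\to y_0$. We have
$$d(\eta,y)\ge t^{-1}[x,z;\eta,y]=d(y_0,y)-t^{-1}[x,z;y_0,\eta]$$
and
$$\begin{aligned}d(\eta,y)&=t^{-1}[x,z_\eta;y_0,y]-t^{-1}[x,z_\eta;y_0,\eta]\\&\le d(y_0,y)-t^{-1}[x,z;y_0,\eta]+|t|^{-1}d(z,z_\eta)\,d(y_0,\eta).\end{aligned}$$
Thus $-d(\cdot,y)$ and $t^{-1}[x,z;y_0,\cdot]$ have the same class in $E$, that is, $z=x+tv$. Consequently
$$x+tv\in X,\qquad[x,x+tv;y_0,y]=t\,d(y_0,y).$$
Since $X$ is closed, both relations extend by density to all $x\in X$ and $t\in\mathbb R$. In particular $v\in B_V$.

For an arbitrary $y$, take the vector $v$ associated with a point of $\Omega\cap B(y,\varepsilon/2)$ and apply (4). ∎

**LEMMA 4.3.** *The Banach space $V$ is reflexive.*

*Proof.* Let $Q$ be the set of those $y\in B(y_0,1)$ for which $v\mapsto[0,v;y_0,y]$ is linear on $V$. It is weakly closed, hence compact for the weak topology, with which we endow it. Define $T:X\to C(Q)$ by $Tx:=[0,x;y_0,\cdot]|_Q$. On $V$, this map is linear and has norm at most $1$. We show that it is isometric there, by an argument of Figiel (1968).

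Let $u\in V$ be a unit vector at which the norm of $V$ has a Gâteaux derivative $\xi$. The sets
$$K_n:=\{y\in B(y_0,1):[-nu,nu;y_0,y]=2n\}$$
are nonempty and weakly compact. If $y\in K_n$, the 1-Lipschitz function $h:=[0,\cdot\,;y_0,y]$ must satisfy $h(su)=s$ for $|s|\le n$. So the $K_n$ decrease and have a common point $y$. For this $y$, all $v\in V$ and all $s>0$,
$$s-\|su-v\|\le h(v)\le\|su+v\|-s.$$
Both bounds tend to $\xi(v)$ as $s\to\infty$. Hence $y\in Q$ and $(Tu)(y)=1$. By Mazur's theorem such vectors $u$ are dense in the unit sphere, so $T$ is isometric on $V$.

The map $T$ is continuous from the weak topology of $X$ to the topology of pointwise convergence. By Grothendieck's theorem, the image of the ball $B(0,1)$ of $X$ is weakly compact in $C(Q)$. So is its closed convex subset $T(B_V)$. Therefore $V$ is reflexive. ∎

*Proof of Proposition 4.1.* Suppose that some $\bar x\in X$ is not in $V$. By Lemma 4.3, the set $\bar x+V\subset X$ has a point $z$ of least norm, and $a:=\|z\|>0$. The function $p(w):=\|z+w\|$ is convex and 1-Lipschitz on $V$, and it is minimal at $0$.

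Let $(u_i)_{i\ge1}$ be a sequence in $B_V$ having every point of $B_V$ as a cluster point for the norm. Take $t_i>0$ with $\sum t_i\le a/8$. By Mazur's theorem there are $w_i\in V$, with $\|w_i+t_iu_i\|\le t_i/4$, at which $p$ has a Gâteaux derivative $\xi_i$. Note that $\sum\|w_i\|\le a/4$ and $\|\xi_i\|\le1$. Convexity gives $\xi_i(w_i)\ge p(w_i)-p(0)\ge0$, and therefore
$$\xi_i(u_i)\le1/4\qquad\forall i\ge1.\tag{8}$$

Put $z_i:=z+w_i\in X$. Starting from $y_0$, choose successively $y_i\in B(y_{i-1},1)$ with $[0,z_i;y_{i-1},y_i]=\|z_i\|$. The functions $h_i:=[0,\cdot\,;y_{i-1},y_i]$ are 1-Lipschitz on $X$ and satisfy $h_i\le\|\cdot\|$, with equality at $z_i$. In particular $h_i(z)\ge a-\|w_i\|$. Thus, for every $m$,
$$a\,d(y_0,y_m)\ge[0,z;y_0,y_m]=\sum_{i=1}^mh_i(z)\ge a\,(m-1/4).$$
Lemma 4.2 now gives $v_m\in B_V$ such that
$$\sum_{i=1}^m\big(h_i(x+tv_m)-h_i(x)\big)\ge t\,(m-1/2)\qquad\forall x\in X,\ t>0.$$
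No term of this sum exceeds $t$. So every term is at least $t/2$, at every point $x$. Evaluating the $i$-th term at $x=z_i$, we obtain
$$p(w_i+tv_m)\ge h_i(z_i+tv_m)\ge p(w_i)+t/2.$$
Hence $\xi_i(v_m)\ge1/2$ for $i\le m$.

Let $v\in B_V$ be a cluster point of $(v_m)$ for the weak topology of the reflexive space $V$. Then $\xi_i(v)\ge1/2$ for all $i$. This contradicts (8) for any index with $\|u_i-v\|<1/4$. So $X=V$. ∎

## 5. From translations to Fenchel duality

Proposition 4.1 concerns only the first order behaviour of $c$ near $y_0$. We now pass to $c$ itself and remove the separability assumption. Fix $x_0,y_0$ and put $b(x,y):=[x_0,x;y_0,y]$.

**PROPOSITION 5.1.** *If $c$ is a weakly compact metric pairing, the functions $b(x,\cdot)$, $x\in X$, form a vector space.*

The reduction to separable spaces is provided by the following lemma.

**LEMMA 5.1.** *Let $c$ be a weakly compact metric pairing, let $x_1,x_2\in X$ and let $k$ be a Lipschitz function on $Y$. There are closed separable sets $X'\supset\{x_0,x_1,x_2\}$ and $Y'\ni y_0$ such that:*

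*(a) $c$ is a weakly compact metric pairing of $X'$ with $Y'$;*

*(b) for each $x\in X'$, the function $b(x,\cdot)-k$ has the same Lipschitz constant on $Y'$ as on $Y$.*

*Proof.* Let $K$ be the ball $B(y_0,1)$ with its weak topology. Define $J:X\to C(K)$ by $Jx:=b(x,\cdot)|_K$. By (2), $J$ is isometric. By Grothendieck's theorem, its restriction to any ball is continuous for the weak topologies of $X$ and $C(K)$. Define a map $J'$ on $Y$ symmetrically.

Starting from $X_0:=\{x_0,x_1,x_2\}$ and $Y_0:=\{y_0\}$, choose increasing sequences of countable sets $X_n\subset X$, $Y_n\subset Y$ with the following properties.

(i) For data in $X_n$, $Y_n$ and rational $r$, the suprema in (2) and (3) are unchanged when restricted to $Y_{n+1}$ and $X_{n+1}$ respectively.

(ii) Every rational linear combination of elements of $J(X_n)$ is at the same distance from $J(X_{n+1})$ as from $J(X)$, and likewise for $J'$.

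(iii) For $x\in X_n$, the function $b(x,\cdot)-k$ has the same Lipschitz constant on $Y_{n+1}$ as on $Y$.

Each step requires only countably many new points. Let $X'$ and $Y'$ be the closures of the unions. By (i), (4) and density, $c$ is a metric pairing of $X'$ with $Y'$. Assertion (b) follows from (iii), since both Lipschitz constants are 1-Lipschitz functions of $x$.

Let $H$ be the closed linear span of $J(X')$. If $Jx\in H$ and $\varepsilon>0$, some combination as in (ii) is at distance less than $\varepsilon$ from $Jx$, hence also from $J(X')$. So $d(x,X')<2\varepsilon$. This shows that $X'=J^{-1}(H)$. As $H$ is weakly closed, the balls of $X'$ are compact for the weak topology of $X$, and hence for the coarser one defined by $Y'$. The same argument applies to $Y'$. ∎

*Proof of Proposition 5.1.* The case of singletons is trivial. Suppose first that $X$ and $Y$ are separable. By Proposition 4.1, applied at an arbitrary point $y\in Y$, the map $j_y$ is an isometry of $X$ onto a Banach space which sends $x_0$ to $0$. By the Mazur–Ulam theorem, all these maps induce the same linear structure on $X$. By symmetry, $Y$ is also isometric to a Banach space.

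For $x_1,x_2\in X$ and $\alpha\in\mathbb R$, put
$$\theta:=b(\alpha x_1+x_2,\cdot)-\alpha b(x_1,\cdot)-b(x_2,\cdot).$$
The class of $b(x,\cdot)$ for the seminorm $N_y$ is $j_y(x)$, and $j_y$ is linear. So $N_y(\theta)=0$ for every $y$. This means that $\theta$ has derivative zero at every point of the Banach space $Y$. Since $\theta(y_0)=0$, we get $\theta=0$.

In the general case, apply Lemma 5.1 with $k:=\alpha b(x_1,\cdot)+b(x_2,\cdot)$. The separable case gives $x\in X'$ with $b(x,\cdot)=k$ on $Y'$. By assertion (b), this equality holds on $Y$. ∎

We can now state the main result.

**THEOREM 5.1.** *For a real-valued coupling $c$ of two metric spaces $X$ and $Y$, the following assertions are equivalent.*

*(a) The closed balls of $X$ and $Y$ are weakly compact, and both $c$ and $c^T$ have the exchange property at every pair for every $\gamma\in\Gamma$.*

*(b) The same holds with $\gamma$ restricted to the gages $as^2/2$, $a>0$.*

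*(c) $c$ is a weakly compact metric pairing.*

*(d) There are a reflexive Banach space $Z$, surjective isometries $I:X\to Z$ and $I':Y\to Z^*$, and functions $\varphi:X\to\mathbb R$, $\psi:Y\to\mathbb R$ such that*
$$c(x,y)=\langle I(x),I'(y)\rangle+\varphi(x)+\psi(y)\qquad\forall(x,y)\in X\times Y.$$

*In (d), the points sent to the origins can be prescribed. If $X$ and $Y$ are length spaces, it suffices to take $a=1$ in (b).*

*Proof.* The equivalence of (a), (b), (c) and the last sentence follow from Propositions 3.1 and 3.2. Example 1 shows that (d) implies (c).

Assume (c) and choose any $x_0,y_0$. By (2), the map $x\mapsto b(x,\cdot)$ is injective. Proposition 5.1 therefore makes $X$ a vector space with origin $x_0$, for which $b$ is linear in $x$. By (2) again, the metric of $X$ comes from the norm $\|x\|=\sup_{y\in B(y_0,1)}|b(x,y)|$. The same holds for $Y$. So $X$ and $Y$ are Banach spaces, $b$ is bilinear, and $b$ embeds each space isometrically in the dual of the other.

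The image of the unit ball of $X$ in $Y^*$ is convex and weak$^*$ compact, and its support function is the norm of $Y$. By the Hahn–Banach theorem it is the whole unit ball of $Y^*$. Thus $b$ identifies $X$ with $Y^*$ and, symmetrically, $Y$ with $X^*$. Hence $X$ is reflexive. Finally,
$$c(x,y)=b(x,y)+c(x,y_0)+c(x_0,y)-c(x_0,y_0),$$
which is (d). ∎

By Example 2, the assumption on $c^T$ cannot be dropped. By Examples 3 and 4, weak compactness can be neither restricted to one space nor replaced by completeness and separability. It is, however, automatic in the locally compact case.

**COROLLARY 5.1.** *Let $X$ and $Y$ be complete, and let one of them contain a compact ball of positive radius. Then $c$ and $c^T$ have the exchange property at every pair for all gages $as^2/2$, $a>0$, if and only if assertion (d) of Theorem 5.1 holds with $Z$ finite dimensional.*

*Proof.* Only necessity needs a proof. By Proposition 3.1, $c$ is a metric pairing. Suppose $B(y_0,r)$ is compact. The map $x\mapsto r^{-1}b(x,\cdot)$ embeds $X$ isometrically in $C(B(y_0,r))$, and it sends balls to bounded equi-Lipschitz families. By Ascoli's theorem and completeness, all balls of $X$ are compact. Interchanging the spaces, so are all balls of $Y$. They are then weakly compact and Theorem 5.1 applies. Being locally compact, $Z$ is finite dimensional. ∎

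In particular, a sphere or a hyperbolic space of finite dimension at least two admits no such two-sided duality with any complete metric space, whatever coupling is chosen.

Our last consequence concerns growth away from a set of minimizers. We write $d_S$ for the distance to $S$.

**COROLLARY 5.2.** *Let $c$ be a weakly compact metric pairing with $c(\cdot,y_0)=0$, and let $\gamma\in\Gamma$. Suppose $f=(f^c)^{c^T}$ has a finite minimum $m$, and let $S$ be its set of minimizers. Then $f\ge m+\gamma\circ d_S$ if and only if*
$$f^c(y)\le f^c(y_0)+\sup_{x\in S}c(x,y)+\gamma^*(d(y_0,y))\qquad\forall y\in Y.\tag{9}$$

*Proof.* By Theorem 5.1 we may suppose that $X$ is reflexive, $Y=X^*$, $y_0=0$ and $c(x,y)=\langle x,y\rangle+\psi(y)$. Then $f^c=f^*+\psi$ and $f=f^{**}$, so $S$ is closed and convex. The function $\gamma\circ d_S$ is convex and lower semicontinuous, and its Fenchel conjugate is $\sup_{x\in S}\langle x,\cdot\rangle+\gamma^*(\|\cdot\|)$. Thus (9) reads $f^*\le(m+\gamma\circ d_S)^*$, and the result follows by conjugation. ∎

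**REMARK 5.1.** Theorem 5.2 of Penot (2003) asserts this equivalence, for convex gages, whenever $c$ is a metric coupling at the points of $S\times\{y_0\}$. In that generality it fails, even for metric pairings.

In Example 3, take $y_0=0$, $\gamma(s)=s$ and
$$f(x):=\sup_{\|y\|_\infty\le1}\Big(\int xy-\Big|\int y\Big|\Big).$$
Being a conjugate, $f$ equals its biconjugate. It is the $L_1$-distance to the set of constants in $[-1,1]$, so $m=0$ and $S$ consists of the two constants $\pm1$. We have $f^c(0)=0$ and $f^c(y)\le|\int y|$ for $\|y\|_\infty\le1$, which is (9). Yet $x=4\cdot1_{[0,1/4]}$ satisfies $f(x)\le1<3/2=d_S(x)$.

The gap lies in the proof of Proposition 5.2 of that paper, where the super-metric inequality is applied at a point of $S$ which varies with $y$. The case of a single point, and hence Penot's Theorem 5.1, is not affected.

Penot also considers couplings for which the two sides of (1) agree only up to multiplicative constants. Lemma 4.2 relies on exact equalities, and we do not know whether Theorem 5.1 has a bi-Lipschitz analogue for such couplings.

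## References

ARTSTEIN-AVIDAN, S. and MILMAN, V. (2009) The concept of duality in convex analysis, and the characterization of the Legendre transform. *Ann. of Math.* **169**, 661–674.

ASPLUND, E. (1968) Fréchet differentiability of convex functions. *Acta Math.* **121**, 31–47.

ASPLUND, E. and ROCKAFELLAR, R.T. (1969) Gradients of convex functions. *Trans. Amer. Math. Soc.* **139**, 443–467.

AZÉ, D. and PENOT, J.-P. (1995) Uniformly convex and uniformly smooth convex functions. *Ann. Fac. Sci. Toulouse* **4**, 705–730.

BACHIR, M. (2001) A non-convex analogue to Fenchel duality. *J. Funct. Anal.* **181**, 300–312.

BENTO, G.C., CRUZ NETO, J.X. and MELO, I.D.L. (2023) Fenchel conjugate via Busemann function on Hadamard manifolds. *Appl. Math. Optim.* **88**, article 83.

BOURGIN, R.D. (1983) *Geometric Aspects of Convex Sets with the Radon–Nikodým Property.* Lecture Notes in Math. **993**, Springer, Berlin.

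BRØNDSTED, A. (1964) Conjugate convex functions in topological vector spaces. *Mat.-Fys. Medd. Danske Vid. Selsk.* **34** (2).

EKELAND, I. (1974) On the variational principle. *J. Math. Anal. Appl.* **47**, 324–353.

FIGIEL, T. (1968) On nonlinear isometric embeddings of normed linear spaces. *Bull. Acad. Polon. Sci.* **16**, 185–188.

FISCHER, J. and ZIEBELL, J. (2025) Tikhonov well-posedness and differentiability on asymmetrically normed spaces. arXiv:2504.00675.

GROTHENDIECK, A. (1952) Critères de compacité dans les espaces fonctionnels généraux. *Amer. J. Math.* **74**, 168–186.

GUTIÉRREZ, A.W. and NEVANLINNA, O. (2026) Primal-dual optimization on metric spaces via metric functionals. arXiv:2612.46408.

HIRAI, H. (2024) Convex analysis on Hadamard spaces and scaling problems. *Found. Comput. Math.* **24**, 1979–2016.

HITZELBERGER, P. and LYTCHAK, A. (2007) Spaces with many affine functions. *Proc. Amer. Math. Soc.* **135**, 2263–2271.

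IOFFE, A.D. (2000) Metric regularity and subdifferential calculus. *Russian Math. Surveys* **55**, 501–558.

MAZUR, S. (1933) Über konvexe Mengen in linearen normierten Räumen. *Studia Math.* **4**, 70–84.

MAZUR, S. and ULAM, S. (1932) Sur les transformations isométriques d'espaces vectoriels normés. *C. R. Acad. Sci. Paris* **194**, 946–948.

PENOT, J.-P. (2003) Rotundity, smoothness and duality. *Control and Cybernetics* **32** (4).

ROLEWICZ, S. (1993) Generalization of Asplund inequalities on Lipschitz functions. *Arch. Math.* **61**, 484–488.

ŠMULIAN, V.L. (1940) Sur la dérivabilité de la norme dans l'espace de Banach. *Dokl. Akad. Nauk SSSR* **27**, 643–648.

ZĂLINESCU, C. (2002) *Convex Analysis in General Vector Spaces.* World Scientific, Singapore.
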